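# BILATERAL TRADE BEYOND INDEPENDENCE: TIGHT REGRET FOR SMOOTH, WEAK AND UNKNOWN DEPENDENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In repeated bilateral trade with one-bit feedback and bounded densities, the regret against the best fixed price is of order $T^{2/3}$ for independent valuations and $T^{3/4}$ for arbitrarily correlated ones. We determine what happens in between, and what it costs not to know which case holds. Our results concern i.i.d. rounds with bounded marginal densities and the fixed-price benchmark. They are tight up to polylogarithmic factors under both weak and global budget balance.

Independence turns out to be unnecessary: regret $\widetilde{\mathcal O}(T^{2/3})$ is achievable whenever the unknown copula has a positive analytic density on the closed square. For a positive $\beta$-Hölder copula density the minimax rate is $T^{(2\beta+3)/(3\beta+4)}$. We also find the rates under bounds on mutual information and total variation. The fast rate has a price, since any algorithm that attains it on independent markets suffers $\widetilde\Omega(T^{7/9})$ on a mixture of two of them.

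These rates come from one principle: regret is governed by how well each side's surplus is locally approximated by a polynomial in the trade volume. We give a one-parameter family of algorithms such that every budget-balanced algorithm is matched by a single member of the family, simultaneously on all classes defined by a modulus of this approximation.

## 1 INTRODUCTION

A broker who stands between a seller and a buyer cannot in general be efficient, truthful, individually rational and budget balanced at once (Myerson & Satterthwaite, 1983). Posted prices keep the last three properties, and a broker who meets a fresh pair of agents in each of $T$ rounds can try to learn the most efficient price (Cesa-Bianchi et al., 2024b). The obstacle is that the gains-from-trade (GFT) are never observed. Under one-bit feedback the broker sees only whether the deal went through.

For i.i.d. valuations with bounded density, two rates are known under weak budget balance (WBB). With arbitrary correlation between seller and buyer the regret is $\widetilde\Theta(T^{3/4})$ (Cesa-Bianchi et al., 2024a;b). Anonymous (2027) showed that it falls to $\widetilde\Theta(T^{2/3})$ under independence, through a recursion that relies on the exact product form of the trade probability.

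Two agents who value the same item are rarely exactly independent, and the broker is not told how far from independent they are. The two known rates do not say whether the improvement survives correlation, or whether it is safe to aim for it. We therefore ask:

> *Which property of the dependence determines the regret, and can a learner benefit from that property without knowing that it holds?*

**Table 1:** Regret against the best fixed price for i.i.d. valuations with marginal densities at most $M$, up to powers of $\log(MT)$ and constants depending on the smoothness class [Thm. 3].

| Dependence | Minimax regret | Best regret subject to $\widetilde{\mathcal O}(T^{2/3})$ under independence |
|---|---|---|
| None | $T^{2/3}$ (known) | $T^{2/3}$ |
| Positive analytic copula density | $T^{2/3}$ | $T^{2/3}$ |
| Positive $\beta$-Hölder copula density | $T^{\frac{2\beta+3}{3\beta+4}}$ | $T^{\frac{4\beta+7}{6\beta+9}}$ |
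| Mutual information $\le\iota$ | $\min\{T^{2/3}+\iota^{1/5}T^{4/5},\,T^{3/4}\}$ | $\min\{T^{2/3}+\iota^{1/4}T^{5/6},\,T^{7/9}\}$ |
| Total variation $\le\rho$ from independence | $\min\{T^{2/3}+\rho T,\,T^{3/4}\}$ | $\min\{T^{2/3}+\rho T,\,T^{7/9}\}$ |
| Mixture of two product laws | $T^{3/4}$ | $T^{7/9}$ |
| Arbitrary | $T^{3/4}$ (known) | $T^{7/9}$ |

*Note:* The upper bounds use one-bit feedback and WBB. The lower bounds allow two-bit feedback and global budget balance (GBB). The two known rates were proved for a fixed bound on the joint density.

### 1.1 Our Contribution and Techniques

We identify the relevant property, give an algorithm whose regret on every market is bounded in terms of it (Theorem 1), and prove a matching lower bound (Theorem 2). Table 1 lists the consequences. Its whole last column is attained by one algorithm that is told nothing about the dependence. The density bound $M$ enters our guarantee only through $\log M$, whereas the bound of Anonymous (2027) is polynomial in $M$.

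**Surplus curves.** Fix the buyer's price, vary the seller's, and plot the buyer's expected surplus against the trade probability. We call the result a *surplus curve*. Under independence it is a straight line, and in general it is only Lipschitz. The trade probability can be measured near the current price at little cost. Measuring the surplus directly requires distant prices, which lose trades. A curve that is close to a polynomial can be recovered from a few costly measurements and then evaluated through cheap ones.

**The algorithm.** We pass estimated curves down a dyadic tree of prices, where Anonymous (2027) passes two slopes. Two difficulties arise. First, refitting a curve at every level may multiply its error by a constant, and hence by a power of $T$ overall. We use an interpolation rule whose amplification is only $1+1/J$ on a tree of depth $J$. Second, the scale at which the curves become polynomial is unknown. We therefore clip every inherited estimate to the confidence interval of a direct measurement, whose sample size shrinks with the node. This selects the best scale automatically.

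**The lower bound.** We construct an independent market with a whole interval of optimal prices, on which subsidies are useless. We then hide a gain of $\varepsilon$ at one of $K$ prices by changing only the copula. The change is visible only at prices that lose a constant, so ruling it out costs order $K/\varepsilon^2$ regret *on the independent market*. With $K\approx1/\varepsilon$, a learner who spends only $T^{2/3}$ there misses gains of size $T^{-2/9}$. This explains the exponent $7/9$.

### 1.2 Related Work

The closest work is Anonymous (2027). We take from it the idea of propagating surplus along a dyadic tree while probing inside the current interval. Chen et al. (2026) earlier used a recursive elimination to get $\widetilde{\mathcal O}(T^{2/3})$ for independent valuations under GBB, a constraint introduced by Bernasconi et al. (2024). They also proved $\Omega(T^{3/4})$ under GBB for correlated valuations. Hiding one of $K$ gains behind costly probes is the method of Cesa-Bianchi et al. (2024a). Our construction places these gains around an independent market and controls their size and smoothness.

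Lunghi et al. (2026) and Anonymous (2027) also study the stronger benchmark of the best feasible distribution over price pairs. Our lower bounds apply to it, but we prove no upper bound against it. Castiglioni et al. (2026a) learn a joint distribution function from unrestricted one-bit queries, with polylogarithmic dependence on the density bound. For profit, which is observed, Castiglioni et al. (2026b) obtain $\widetilde{\mathcal O}(T^{2/3})$ under arbitrary dependence.

Polynomial costs of adaptation are known for continuum-armed bandits (Locatelli & Carpentier, 2018), where Hadiji (2019) found a one-parameter family of optimal rate profiles. Our search order is the optimistic rule of Munos (2011), and our clipping step is in the spirit of Lepskii (1990). Our interpolation weights come from the norming-set argument of Jetter et al. (1999).

## 2 PRELIMINARIES

A *market* is a distribution $D$ of a valuation pair $(s,b)\in[0,1]^2$ whose two marginals have densities at most $M$. No joint density is required. We take $M\ge5$ and $T\ge2$.

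**Notation.** Let $J\triangleq\lceil\log_2(3MT)\rceil$. The letters $C$ and $\theta$ denote large and small positive constants, which may change between occurrences. They are absolute unless they carry subscripts. The notation $\widetilde{\mathcal O}$ hides powers of $J$.

**Learning protocol.** In round $t$, a pair $(s_t,b_t)$ is drawn independently from $D$, and the learner posts $p_t\in[0,1]$ to the seller and $q_t\in[0,1]$ to the buyer. *One-bit feedback* reveals $Z_t=\mathbb 1\{s_t\le p_t,\ b_t\ge q_t\}$. *Two-bit feedback* reveals the two acceptance decisions separately. The learner knows $M$ and $T$.

**Budget balance.** An algorithm is WBB if $p_t\le q_t$ always. It is GBB if $\sum_t(q_t-p_t)Z_t\ge0$ almost surely on every market. Every WBB algorithm is GBB.

**Benchmark and regret.** Write
$$P(p,q)\triangleq\Pr[s\le p,\ b\ge q],\qquad \mathsf{GFT}(p,q)\triangleq\mathbb E[(b-s)\mathbb 1\{s\le p,\ b\ge q\}].$$
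At a common price $z$, let $V(z)\triangleq P(z,z)$ be the *volume*, and let $g(z)\triangleq\mathsf{GFT}(z,z)$. With $g^\star\triangleq\max_zg(z)$, the regret is
$$\mathsf{REG}(D)\triangleq Tg^\star-\mathbb E\Big[\sum_{t=1}^T\mathsf{GFT}(p_t,q_t)\Big].$$

**GFT decomposition.** The expected surpluses of the buyer and the seller are
$$B(p,q)\triangleq\mathbb E[(b-q)\mathbb 1\{s\le p,\ b\ge q\}]=\int_q^1P(p,y)\,dy,\qquad S(p,q)\triangleq\int_0^pP(x,q)\,dx.$$
For all price pairs,
$$\mathsf{GFT}(p,q)=B(p,q)+S(p,q)+(q-p)P(p,q).\tag{1}$$
The reflection $(s,b)\mapsto(1-b,1-s)$, $(p,q)\mapsto(1-q,1-p)$ exchanges $B$ and $S$. We give constructions for the buyer's surplus and call their reflections *mirror images*.

## 3 AN UPPER BOUND FOR EVERY MARKET

We first state the identity on which the algorithm rests.

**Lemma 1.** *For every price $z$ there are 1-Lipschitz functions $\Psi_z,\Phi_z$ on $[0,V(z)]$ such that $B(p,z)=\Psi_z(P(p,z))$ for $p\le z$, and $S(z,q)=\Phi_z(P(z,q))$ for $q\ge z$. Moreover, for $p\le q\le c$,*
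$$B(p,q)=\Psi_c(P(p,c))+\int_q^cP(p,y)\,dy.\tag{2}$$

These are the surplus curves. We need their shape only near full volume. For a degree $r\ge1$ and a scale $h\in(0,1]$, define the *dependence modulus*
$$\omega_r^D(h)\triangleq\sup_{z\in[0,1]}\ \max_{f\in\{\Psi_z,\Phi_z\}}\ \min_{\deg\pi\le r}\ \max_{(1-h)V(z)\le x\le V(z)}|f(x)-\pi(x)|,$$
where $\pi$ ranges over polynomials. It is nondecreasing in $h$ and nonincreasing in $r$. Lemma 1 gives $\omega_r^D(h)\le h$ for every market.

Under independence, $\Psi_z(x)=x\,\mathbb E[b-z\mid b\ge z]$ and $\Phi_z$ is linear too, so $\omega_r^D=0$. In that case eq. (2) is the recursion of Anonymous (2027).

Curves are refitted with the following weights.

**Lemma 2.** *Let $N\triangleq J^2(J+1)$, and let $x_0<\dots<x_N$ be equally spaced. For each $x\in[x_0,x_N]$ there are weights $\lambda_i(x)$ such that $\sum_i|\lambda_i(x)|\le1+1/J$ and $\sum_i\lambda_i(x)\pi(x_i)=\pi(x)$ for every polynomial $\pi$ of degree at most $J$. They can be found by linear programming.*

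**Algorithm overview.** The algorithm has one integer parameter $R\in[2,T]$, which is roughly the regret it will spend on exploration. Set $\eta\triangleq\sqrt{J/R}$.

A *block* is a run of rounds whose prices are drawn independently from one law. It returns the observed trade frequency. We write $\widehat P(p,q)$ for the result of a fresh $R$-round block at $(p,q)$.

The algorithm grows a tree of dyadic intervals. A node $I=[a,c]$ stores:

- estimates $\widehat\Psi_I$ and $\widehat\Phi_I$ of the curves $\Psi_c$ and $\Phi_a$;
- an estimate $\widehat g_I$ of $g(a)$;
- a bound $\overline w_I$ on the variation of GFT inside $I$, and a volume scale $\overline v_I$.

Its *relative size* is $\overline h_I\triangleq\overline w_I/\overline v_I$. The algorithm halts whenever round $T$ ends.

> **Algorithm 1** CURVE-SEARCH$(R)$
>
> 1. Set $I\leftarrow[0,1]$, with $\overline w_I=\overline v_I=1$ and $\widehat\Psi_I=\widehat\Phi_I\equiv0$.
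> 2. *Expand* $I$: create each half $I'=[a',c']$ as a leaf, as follows.
>    - Measure $m_0\leftarrow\widehat P(a',c')$, $m_1\leftarrow\widehat P(c',c')$ and $m_2\leftarrow\widehat P(a',a')$.
>    - Set $\overline w_{I'}\leftarrow|I'|+m_1+m_2-2m_0+4\eta$ and $\overline v_{I'}\leftarrow(m_0-\eta)^++\overline w_{I'}$.
>    - Set $\widehat\Psi_{I'}\leftarrow$ CURVE-FIT$(I,I',m_0,m_1)$. Obtain $\widehat\Phi_{I'}$ from the mirror image, using $m_2$.
>    - Set $\widehat g_{I'}$ to the sum of SURPLUS-EST$(I,a',a')$ and its mirror image, which estimates $S(a',a')$.
> 3. Let $I$ be a leaf maximizing $\widehat g_I+\overline w_I$. If $\overline w_I>9\eta$, go to step 2.
> 4. Post the left endpoint of $I$ to both agents in all remaining rounds.

> **Algorithm 2** SURPLUS-EST$(I,p,q)$, for $I=[a,c]$ and $a\le p\le q\le c$
>
> 1. Run an $R$-round block at $(p,Y)$ with $Y\sim\mathrm{Unif}[q,c]$, obtaining frequency $f$. Set $y\leftarrow\widehat\Psi_I(\widehat P(p,c))+(c-q)f$.
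> 2. Run a *direct* block of $\lceil\overline h_IR\rceil$ rounds at $(p,Y)$ with $Y\sim\mathrm{Unif}[q,1]$, obtaining frequency $f'$.
> 3. Return $y$ clipped to the interval with center $(1-q)f'$ and radius $\eta/\sqrt{\overline h_I}$.

> **Algorithm 3** CURVE-FIT$(I,I',m_0,m_1)$, for a half $I'=[a',c']$ of $I$
>
> 1. If $m_0+\eta\ge m_1-\eta$, return the constant function with value SURPLUS-EST$(I,c',c')$.
> 2. Take equally spaced volumes $x_0=m_0+\eta<\dots<x_N=m_1-\eta$.
> 3. For each $i$, bisect $I'$ for $J$ steps. At midpoint $p$, keep the right half if $\widehat P(p,c')\le x_i$, and the left half otherwise. Let $p_i$ be the final left endpoint, and set $y_i\leftarrow$ SURPLUS-EST$(I,p_i,c')$.
> 4. Return $x\mapsto\sum_i\lambda_i(\overline x)y_i$, where $\overline x$ is $x$ clipped to $[x_0,x_N]$.

**Theorem 1.** *For every integer $R\in[2,T]$, CURVE-SEARCH$(R)$ uses one-bit feedback and satisfies WBB. On every market $D$ with marginal densities at most $M$, its regret against the best fixed price satisfies*
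$$\mathsf{REG}(D)\le CJ^5\left(R+T\inf_{0<h\le1}\Big\{\omega_J^D(h)+\frac1{\sqrt{hR}}\Big\}\right).$$

*Proof sketch.* Fix $h$. At nodes of relative size at least $h$, the direct block bounds the error by about $(hR)^{-1/2}$. At smaller nodes, each level adds about $\eta+\omega_J^D(h)$ to the inherited error. The optimistic rule selects only nodes that are optimal up to this error and $\overline w_I$. Apart from this error, every block at such a node costs $\mathcal O(R\overline w_I)$, and the $\overline w_I$ of the expanded nodes at one depth sum to $\mathcal O(1)$. Appendix A gives the full proof. □

## 4 A MATCHING LOWER BOUND FOR EVERY ALGORITHM

A *modulus of order $r$* is a nondecreasing function $\omega:(0,1]\to[0,\infty)$ such that $\omega(h)/h^{r+1}$ is nonincreasing. Let $\mathcal D(r,\omega)$ be the class of markets with $\omega_r^D\le\omega$. It always contains the independent markets. Define
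$$e_\omega(R)\triangleq\inf_{0<h\le1}\Big\{\min\{\omega(h),h\}+\frac1{\sqrt{hR}}\Big\},\qquad\Gamma_\omega(R)\triangleq R+Te_\omega(R).$$
For $r\le J$, Theorem 1 bounds the regret of CURVE-SEARCH$(R)$ on this class by $CJ^5\Gamma_\omega(R)$. The next theorem shows that every algorithm obeys the same trade-off, with $R$ determined by its regret on one fixed market.

**Theorem 2.** *There is an independent market $D_0$ with the following property. Take any GBB algorithm, even one with two-bit feedback, and let $R$ be $\lceil\mathsf{REG}(D_0)\rceil$ clipped to $[2,T]$. Then for every integer $r\ge1$ and every modulus $\omega$ of order $r$,*
$$\sup_{D\in\mathcal D(r,\omega)}\mathsf{REG}(D)\ge\theta_r\,\Gamma_\omega(R).$$

The proof is in Appendix B. Since $R$ does not depend on the class, the two theorems combine as follows.

**Corollary 1.** *For every GBB algorithm $\mathcal A$ there is one value of $R$ such that, simultaneously on all classes $\mathcal D(r,\omega)$, the worst-case regret of CURVE-SEARCH$(R)$ is at most $C_rJ^5$ times that of $\mathcal A$.*

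(If $r>J$, then $T\le2^r$ and the claim follows from Theorem 2 alone.)

## 5 SMOOTH, WEAK AND LATENT DEPENDENCE

Let $F(p)\triangleq\Pr[s\le p]$ and $G(q)\triangleq\Pr[b\ge q]$. By the *copula* of $D$ we mean the joint distribution function $H$ of $(F(s),G(b))$, so that $P(p,q)=H(F(p),G(q))$. Write $\xi$ for its density when it exists, and $D^\otimes$ for the product of the marginals. Fix $\Lambda\ge2$ and $\beta>0$. The intermediate classes of Table 1 are:

- **Analytic:** $\xi\ge1/\Lambda$, and $|\partial_u^j\xi|,|\partial_v^j\xi|\le\Lambda^{j+1}j!$ on $[0,1]^2$ for all $j\ge0$.
- **Hölder:** $\xi\ge1/\Lambda$ and $\|\xi\|_{C^\beta}\le\Lambda$. That is, the partial derivatives of orders $0,\dots,n$, where $n=\lceil\beta\rceil-1$, are bounded by $\Lambda$, and those of order $n$ are $(\beta-n)$-Hölder with constant $\Lambda$.
- **Mutual information:** $\mathrm{KL}(D\,\|\,D^\otimes)\le\iota$.
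- **Total variation:** $\mathrm{TV}(D,D^\otimes)\le\rho$.
- **Mixture:** $D$ is the average of two product laws, so the valuations are independent given one hidden fair coin.

The first two classes place no smoothness requirement on the marginal densities, and they allow strong dependence. For example, every Frank copula is in the analytic class for some $\Lambda$, and the rank correlations of these copulas come arbitrarily close to $\pm1$.

**Theorem 3.** *For markets with marginal densities at most $M$, every entry of Table 1 is the optimal regret against the best fixed price, up to powers of $\log(MT)$ and constants depending on $\beta$ and $\Lambda$. This holds under WBB or GBB, with one-bit or two-bit feedback.*

*More generally, let $\alpha\in[2/3,3/4]$. Among algorithms with regret $\widetilde{\mathcal O}(T^\alpha)$ on independent markets, the best worst-case regret on all markets is $\widetilde\Theta(T^{1-\alpha/3})$. The same holds on the mixture class.*

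The proof is in Appendix C, and Appendix D concludes.

## REFERENCES

Anonymous. Bilateral trade with independent sellers and buyers: Tight regret under one-bit feedback. Under review at ICLR, 2027.

M. Bernasconi, M. Castiglioni, A. Celli, and F. Fusco. No-regret learning in bilateral trade via global budget balance. In *STOC*, 2024.

M. Castiglioni, A. Lunghi, and A. Marchesi. The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. arXiv:2602.10868, 2026a.

M. Castiglioni, A. Lunghi, and A. Marchesi. Optimal regret for profit maximization in bilateral trade. arXiv:2611.09558, 2026b.

N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco, and S. Leonardi. Regret analysis of bilateral trade with a smoothed adversary. *Journal of Machine Learning Research*, 25, 2024a.

N. Cesa-Bianchi, T. Cesari, R. Colomboni, F. Fusco, and S. Leonardi. Bilateral trade: A regret minimization perspective. *Mathematics of Operations Research*, 49(1), 2024b.

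H. Chen, Y. Jin, P. Lu, and C. Zhang. Tight regret bounds for fixed-price bilateral trade. In *ICALP*, 2026.

H. Hadiji. Polynomial cost of adaptation for X-armed bandits. In *NeurIPS*, 2019.

K. Jetter, J. Stöckler, and J. D. Ward. Error estimates for scattered data interpolation on spheres. *Mathematics of Computation*, 68, 1999.

O. V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 35, 1990.

A. Locatelli and A. Carpentier. Adaptivity to smoothness in X-armed bandits. In *COLT*, 2018.

A. Lunghi, M. Piccinato, M. Castiglioni, and A. Marchesi. A stronger benchmark for online bilateral trade: From fixed prices to distributions. In *ICML*, 2026.

R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. In *NIPS*, 2011.

R. B. Myerson and M. A. Satterthwaite. Efficient mechanisms for bilateral trading. *Journal of Economic Theory*, 29(2), 1983.

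## A DEFERRED PROOFS FOR THE UPPER BOUND

### A.1 Surplus Curves and Interpolation

*Proof of Lemma 1.* For $p\le p'\le z$, the additional trades at $(p',z)$ each give the buyer a surplus in $[0,1]$. Hence
$$0\le B(p',z)-B(p,z)\le P(p',z)-P(p,z).$$
As $p$ runs over $[0,z]$, the continuous function $P(p,z)$ runs over $[0,V(z)]$. So $\Psi_z$ is well defined and 1-Lipschitz. The claim for $\Phi_z$ is the mirror image. Splitting the integral that defines $B(p,q)$ at $c$ gives eq. (2). □

*Proof of Lemma 2.* Rescale $[x_0,x_N]$ to $[0,1]$. Markov's inequality for polynomials gives $\|\pi'\|_\infty\le2J^2\|\pi\|_\infty$ when $\deg\pi\le J$. Every point is within $1/(2N)$ of a node, so
$$\|\pi\|_\infty\le\max_i|\pi(x_i)|+\frac{\|\pi\|_\infty}{J+1}.$$
Thus $(\pi(x_i))_i\mapsto\pi(x)$ is a well-defined linear functional of norm at most $1+1/J$ on a subspace of $\ell_\infty^{N+1}$. By Hahn–Banach it extends to the whole space with the same norm. The coefficients of the extension are the required weights. □

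### A.2 Accuracy of the Estimates

For $I=[a,c]$, define
$$w(I)\triangleq|I|+\Pr[a<s\le c,\ b\ge c]+\Pr[s\le a,\ a\le b<c]=|I|+V(c)+V(a)-2P(a,c).$$

**Lemma 3.** *We have $w(I)\le3M|I|$, and the values $w(I)$ of the dyadic intervals at any one depth sum to at most $3$. For $a\le p\le q\le c$,*
$$\mathsf{GFT}(a,c)\le\mathsf{GFT}(p,q)\le\mathsf{GFT}(a,c)+w(I)\le P(a,c)+w(I).$$

*Proof.* The first two claims follow from $w(I)\le|I|+\Pr[s\in I]+\Pr[b\in I]$. Every trade at $(a,c)$ also occurs at $(p,q)$, and all trades at $(p,q)$ have gain in $[0,1]$. An additional trade either belongs to one of the two events defining $w(I)$, or has both valuations in $I$ and gains at most $|I|$. □

Let $\mathcal E$ be the event that every completed block, of length $n$ say, returns a frequency within $\sqrt{J/n}$ of its conditional mean. The length and price law of a block are fixed when it starts, and there are at most $T$ starting rounds. Hoeffding's inequality gives $\Pr[\mathcal E^c]\le2Te^{-2J}\le1/T$. We work on $\mathcal E$ from now on.

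Every node $I=[a,c]$ then satisfies
$$w(I)\le\overline w_I\le w(I)+8\eta,\qquad (P(a,c)-2\eta)^+\le\overline v_I-\overline w_I\le P(a,c).\tag{3}$$
Since $3M2^{-J}\le1/T\le\eta$, no node of depth $J$ is expanded. Every expanded node has $\overline w_I\le9w(I)$: at the root both weights equal $1$, and elsewhere $\overline w_I>9\eta$ forces $w(I)>\eta$.

Let $X_I\triangleq[P(a,c),V(c)]$, the range of $P(p,c)$ over $p\in I$. If $V(c)>0$, then eq. (3) gives
$$\frac{V(c)-P(a,c)}{V(c)}\le\frac{w(I)}{P(a,c)+w(I)}\le\overline h_I.$$
Therefore, in all cases,
$$X_I\subseteq[(1-\overline h_I)V(c),\,V(c)].\tag{4}$$

**Lemma 4.** *Fix $h\in(0,1]$, and put $\Delta\triangleq28J\big(\eta/\sqrt h+\omega_J^D(h)\big)$. On $\mathcal E$, every completed call to SURPLUS-EST or its mirror image has error at most $\Delta$.*

*Proof.* We treat the buyer's surplus, and write $\omega=\omega_J^D(h)$. For an expanded node $I$, let $\delta_I$ be the largest error of a completed call SURPLUS-EST$(I,\cdot,\cdot)$.

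The clipping interval contains $B(p,q)$. So clipping cannot increase the error of $y$, and
$$\delta_I\le2\eta/\sqrt h\qquad\text{if }\overline h_I\ge h.\tag{5}$$
This case includes the root.

Now let $I'=[a',c']$ be an expanded node with $\overline h_{I'}<h$ and parent $I$. We claim that for all $x\in X_{I'}$ and all real $\widehat x$,
$$|\widehat\Psi_{I'}(\widehat x)-\Psi_{c'}(x)|\le(1+1/J)\delta_I+6\eta+3\omega+|\widehat x-x|.\tag{6}$$

If CURVE-FIT returned a constant, then $X_{I'}$ has length at most $4\eta$. The left side is then at most $\delta_I+4\eta$ by Lemma 1.

Otherwise $[x_0,x_N]\subseteq X_{I'}$, and every point of $X_{I'}$ is within $2\eta$ of $[x_0,x_N]$. The bisection for $x_i$ maintains an interval $[p^-,p^+]$ with
$$P(p^-,c')\le x_i+\eta,\qquad P(p^+,c')\ge x_i-\eta.$$
Since $P(\cdot,c')$ is $M$-Lipschitz, it ends with $|P(p_i,c')-x_i|\le\eta+M2^{-J}\le2\eta$. Hence $|y_i-\Psi_{c'}(x_i)|\le\delta_I+2\eta$.

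By eq. (4), some polynomial $\pi$ of degree at most $J$ is within $\omega$ of $\Psi_{c'}$ on $X_{I'}$. Let $\overline x$ be $\widehat x$ clipped to $[x_0,x_N]$. Lemma 2 gives
$$|\widehat\Psi_{I'}(\widehat x)-\Psi_{c'}(\overline x)|\le\Big|\sum_i\lambda_i(\overline x)\big(y_i-\pi(x_i)\big)\Big|+\omega\le(1+1/J)(\delta_I+2\eta+\omega)+\omega.$$
Finally $|\overline x-x|\le|\widehat x-x|+2\eta$, and $\Psi_{c'}$ is 1-Lipschitz. This proves eq. (6).

In a call at $I'$, the two frequencies of step 1 each have error at most $\eta$. So eqs. (2) and (6) give
$$\delta_{I'}\le(1+1/J)\delta_I+8\eta+3\omega.$$
Iterate this inequality up to the nearest ancestor covered by eq. (5), which is at most $J$ levels away. Since $(1+1/J)^J\le e$,
$$\delta_{I'}\le e\big(2\eta/\sqrt h+J(8\eta+3\omega)\big)\le\Delta.\qquad\square$$

### A.3 Regret Analysis of the Algorithm

*Proof of Theorem 1.* Every posted pair has $p\le q$. So the algorithm is WBB, and the regret of a round is at most $g^\star\le1$. The event $\mathcal E^c$ contributes at most $1$.

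On $\mathcal E$, fix $h$ and take $\Delta$ from Lemma 4. Every node $I=[a,c]$ other than the root has $|\widehat g_I-g(a)|\le2\Delta$. The leaves cover $[0,1]$, so one of them contains an optimal price. By Lemma 3, that leaf has $\widehat g_I+\overline w_I\ge g^\star-2\Delta$. Hence every selected node $I=[a,c]$ satisfies
$$g^\star\le g(a)+\overline w_I+4\Delta.\tag{7}$$
The root satisfies this trivially. We now bound the three kinds of rounds.

*Local blocks.* While $I$ is being expanded, all blocks other than the direct ones post both prices inside $I$. By Lemma 3 and eq. (7), each such round has regret at most $2\overline w_I+4\Delta$. The block has $R$ rounds.

*Direct blocks.* By eq. (7), Lemma 3 and eq. (3), each round has regret at most
$$g^\star\le P(a,c)+w(I)+\overline w_I+4\Delta\le2\overline v_I+5\Delta.$$
An expanded node has $\overline h_I\ge\min\{1/2,4\eta\}\ge1/R$, so the block has at most $2\overline h_IR$ rounds. Beyond $5\Delta$ per round, it therefore costs at most $4\overline h_I\overline v_IR=4\overline w_IR$.

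*Final rounds.* By eq. (7) and the stopping rule, each has regret at most $9\eta+4\Delta\le5\Delta$.

These bounds also cover a block cut short by the horizon. One expansion uses $\mathcal O(NJ)=\mathcal O(J^4)$ blocks. Expanded nodes occupy at most $J$ depths, so Lemma 3 shows that their values $\overline w_I$ sum to at most $27J$. Altogether,
$$\mathsf{REG}(D)\le1+CJ^5R+5T\Delta.$$
Substituting $\eta=\sqrt{J/R}$ and taking the infimum over $h$ proves the theorem. □

## B DEFERRED PROOFS FOR THE LOWER BOUND

For any market, let
$$L(p,q)\triangleq\mathsf{GFT}(p,q)+\tfrac14(q-p)P(p,q).$$
A GBB algorithm has nonnegative expected profit, so
$$\mathsf{REG}(D)\ge\mathbb E\sum_{t=1}^T\big(g^\star-L(p_t,q_t)\big).\tag{8}$$
In this appendix, $F$ and $G$ are the marginal functions of $D_0$, and a subscript $k$ refers to the market $D_k$.

### B.1 The Independent Market

**Lemma 5.** *There are an independent market $D_0$ with marginal densities at most $9/2$, prices $z_0<z_1$, and constants $u_0\in(0,1)$ and $\gamma>0$ such that:*

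1. *On $[z_0,z_1]$, $F$ increases from $u_0$ to $1$, $G$ decreases from $1$ to $u_0$, and $g_0=g_0^\star$.*
2. *For all $(p,q)\in[0,1]^2$, $\;L_0(p,q)\le g_0^\star-\gamma\max\{0,\ u_0-F(p),\ u_0-G(q)\}$.*

*Proof.* Near $z=1/2$, solve the differential equations
$$U_S'=1-\frac{U_S}{4U_B},\qquad U_B'=-1+\frac{U_B}{4U_S},\qquad U_S(\tfrac12)=U_B(\tfrac12)=\tfrac18.$$
By uniqueness, $U_B(z)=U_S(1-z)$. Put $z_0=\frac12-\tau$ and $z_1=\frac12+\tau$ for a small $\tau>0$.

On $[z_0,z_1]$, define $F$ by $F'=F/(4U_B)$ and $F(z_1)=1$. Spread the remaining mass $u_0\triangleq F(z_0)$ uniformly over $[z_0-2U_S(z_0),z_0]$. Set $G(z)=F(1-z)$, so that $D_0$ is its own mirror image and $G'=-G/(4U_S)$ on $[z_0,z_1]$.

As $\tau\to0$, the densities of the two parts tend to $2$ and $4$. Also $\gamma\triangleq U_B(z_0)-U_S(z_0)/2$ tends to $1/16$. Fix $\tau$ so that the supports lie in $[0,1]$, the densities are at most $9/2$, and $\gamma>0$.

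On $[z_0,z_1]$ we have $(FU_S)'=F$, and by construction $\int_0^{z_0}F=u_0U_S(z_0)$. Thus $\int_0^zF=F(z)U_S(z)$ there, and likewise $\int_z^1G=G(z)U_B(z)$. By eq. (1), $g_0=FG(U_S+U_B)$ on this interval, and
$$g_0'=FG-\tfrac14FG-FG+\tfrac14FG=0.$$
Call the constant value $\overline g$.

For $G(q)>0$, let $m(q)\triangleq\mathbb E[b\mid b\ge q]+q/4$. This function is increasing, and it equals $5q/4+U_B(q)$ on $[z_0,z_1]$. Differentiation gives, for almost every $p$,
$$\partial_pL_0(p,q)=G(q)\big[F'(p)\big(m(q)-\tfrac54p\big)-\tfrac14F(p)\big].$$
Below $z_0$ we have $F\le2U_S(z_0)F'$. Consequently,
$$\partial_pL_0(p,q)\ \begin{cases}\ge G(q)F'(p)\,[m(q)-m(z_0)+\gamma]&\text{if }p<z_0,\\ =G(q)F'(p)\,[m(q)-m(p)]&\text{if }z_0<p<z_1,\\ \le0&\text{if }p>z_1.\end{cases}$$

For $q\in[z_0,z_1]$, the best seller price is therefore $p=q$, which gives $L_0(p,q)\le\overline g$. For $q<z_0$, raising $q$ to $z_0$ keeps all trades and does not lower the profit, so again $L_0(p,q)\le\overline g$.

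Integrating the first case at $q=z_0$ gives $L_0(p,z_0)\le\overline g-\gamma(u_0-F(p))$ for $p\le z_0$. For $q\ge z_1$, a best seller price is $z_1$. The mirror image of the last inequality then yields
$$L_0(p,q)\le L_0(z_1,q)\le\overline g-\gamma(u_0-G(q)).$$
We have shown that $L_0\le\overline g-\gamma(u_0-G(q))^+$ everywhere. In particular $\overline g=g_0^\star$. The corresponding bound with $F(p)$ is the mirror image. □

### B.2 The Alternatives

Fix a nonzero smooth function $\chi$ with values in $[0,1]$ and support in $[u_0/4,u_0/2]$. Let $\kappa\triangleq\int_0^1\chi(G(y))\,dy\in(0,1]$. Define markets $D_1,\dots,D_K$ by
$$P_k(p,q)=F(p)G(q)+\varepsilon\,\varphi_k(F(p))\,\chi(G(q)).\tag{9}$$
We use two families, each with disjoint sets $W_1,\dots,W_K$ of seller prices.

- **Tilts.** Here $K=2$, $\varphi_1(u)=u$ and $\varphi_2(u)=-u$. Let $W_1=\{p:F(p)\ge(1+u_0)/2\}$, and let $W_2$ be its complement.
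- **Bumps.** Here $K\ge2$ is arbitrary. Divide $[u_0,(1+u_0)/2]$ into $K$ equal windows. Let $\varphi_k$ be a fixed smooth nonnegative bump with maximum $1$, rescaled to be supported inside window $k$. Let $W_k=\{p:\varphi_k(F(p))>0\}$. Note that $\|\varphi_k^{(j)}\|_\infty\le C_jK^j$.

The density of $D_k$ relative to $D_0$ is $1+\varepsilon\varphi_k'(F(s))\chi'(G(b))$. We always assume that $\varepsilon K$ is below a small absolute constant, so these are valid markets. Tilts are independent markets. Bumps have the same marginals as $D_0$.

**Lemma 6.** *Take a GBB algorithm with two-bit feedback, and define $R$ as in Theorem 2. For either family, if $\varepsilon\le\theta\min\{1/K,\sqrt{K/R}\}$, then $\max_k\mathsf{REG}(D_k)\ge\theta\varepsilon T$.*

*Proof.* Call a price pair *costly* if $G(q)\le u_0/2$.

*Step 1: missing $W_k$ incurs regret.* We show that for all price pairs,
$$g_k^\star-L_k(p,q)\ge\tfrac12(1-u_0)\kappa\varepsilon\,\mathbb 1\{p\notin W_k\}.\tag{10}$$
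By eqs. (1) and (9), $|L_k-L_0|\le4\varepsilon$ and $|g_k-g_0|\le\varepsilon$. At a costly pair, Lemma 5 shows that the left side of eq. (10) is at least $\gamma u_0/2-5\varepsilon\ge\varepsilon$.

At any other pair, $\chi(G(y))=0$ for all $y\le q$, so
$$L_k(p,q)=L_0(p,q)+\kappa\varepsilon\,\varphi_k(F(p)).$$
In particular, $g_k^\star\ge g_0^\star+\kappa\varepsilon\max_{[u_0,1]}\varphi_k$. By Lemma 5, the left side of eq. (10) is at least
$$\kappa\varepsilon\Big(\max_{[u_0,1]}\varphi_k-\varphi_k(F(p))\Big)+\gamma(u_0-F(p))^+.$$
For a bump or the first tilt, this is at least $\kappa\varepsilon(1-\varphi_k(F(p)))$. For the second tilt it is at least $\kappa\varepsilon(F(p)-u_0)^+$, because $\kappa\varepsilon\le\gamma$. Each bound implies eq. (10).

*Step 2: only costly pairs are informative.* At a pair that is not costly, the two bits have the same law under $D_0$ and $D_k$.

At a costly pair, at most one bump changes this law. If one does, all four outcome probabilities under $D_0$ are bounded below by a positive constant, and each moves by at most $\varepsilon$. A tilt changes only the buyer's acceptance probability. It does so by at most $\varepsilon$, and only when that probability lies in $[u_0/4,u_0/2]$. In both families, the one-round KL divergences from $D_0$ to $D_k$ thus sum over $k$ to at most $C\varepsilon^2$.

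By eq. (8) and Lemma 5, the expected number of costly rounds under $D_0$ is at most $2\mathsf{REG}(D_0)/(\gamma u_0)$. This is at most $CR$, since regret never exceeds $2T$. Let $\mathbb P_k$ be the law of the history under $D_k$. The chain rule gives
$$\sum_{k=1}^K\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_k)\le C\varepsilon^2R.$$

*Step 3: averaging.* Let $n_k$ count the rounds with $p_t\in W_k$, so that $\sum_kn_k\le T$. By the inequalities of Pinsker and Jensen,
$$\frac1K\sum_k\frac{\mathbb E_k[n_k]}T\le\frac1K+\sqrt{\frac{C\varepsilon^2R}{2K}}\le\frac34.$$
Some $k$ therefore has $\mathbb E_k[T-n_k]\ge T/4$. Eqs. (8) and (10) finish the proof. □

**Lemma 7.** *Every bump market satisfies $\omega_r^{D_k}(h)\le C_r\,\varepsilon\min\{1,Kh\}^{r+1}$.*

*Proof.* We show that each surplus curve is a linear function plus a remainder $\varrho$ with $|\varrho|\le\varepsilon$ and $|\varrho^{(r+1)}|\le C_r\varepsilon K^{r+1}$. Approximating $\varrho$ by zero or by its Taylor polynomial then proves the lemma.

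Consider $\Psi_z$, and put $v=G(z)$. If $v\le u_0/4$, the perturbation does not affect this curve, which is then linear. Otherwise let $U=v^{-1}\int_z^1G\in[0,1]$, and parametrize by $u=F(p)$. The volume and the surplus are
$$x(u)=vu+\varepsilon\chi(v)\varphi_k(u),\qquad\Psi_z(x(u))=Ux(u)+\varepsilon A\varphi_k(u),$$
where $A=\int_z^1\chi(G(y))\,dy-U\chi(v)\in[-1,1]$.

Because $\varepsilon K$ is small, the map $t\mapsto Kx(t/K)$ has first derivative at least $u_0/8$, and its derivatives of orders $1,\dots,r+1$ are bounded by $C_r$. The derivatives of its inverse are thus bounded by a constant depending on $r$, and so are those of $t\mapsto\varphi_k(t/K)$. The chain rule gives the required bounds for $\varrho(x)=\varepsilon A\varphi_k(u(x))$.

For $\Phi_z$, put $u=F(z)$. The curve is linear if $u\le u_0$. Otherwise parametrize by $v=G(q)$. The volume $x(v)=uv+\varepsilon\varphi_k(u)\chi(v)$ has derivative at least $u_0/2$ and bounded higher derivatives. The remainder is $\varepsilon A'\chi(v(x))$ for a constant $A'\in[-1,1]$. The same argument applies without rescaling. □

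### B.3 Proof of Theorem 2

Let $K_0\in\{1,2,4,\dots\}$ be the least power of two with
$$\sqrt{K_0/R}\ge\min\{\omega(1/K_0),1/K_0\}.$$
Then $e_\omega(R)\le2\sqrt{K_0/R}$.

If $K_0\le2$, use the tilts with $\varepsilon=\theta/\sqrt R$. They are independent, so they belong to $\mathcal D(r,\omega)$.

If $K_0\ge4$, use the bumps with $K=K_0/2$ and $\varepsilon=\theta_r\sqrt{K/R}$. By the minimality of $K_0$,
$$\varepsilon\le\theta_r\min\{\omega(1/K),1/K\}.\tag{11}$$
A modulus of order $r$ satisfies $\omega(h)\ge\omega(1/K)\min\{1,Kh\}^{r+1}$. For small enough $\theta_r$, Lemma 7 therefore places all the bumps in $\mathcal D(r,\omega)$.

In both cases, Lemma 6 gives a market in the class with regret at least $\theta_rTe_\omega(R)$. The class also contains $D_0$. Its regret is nonnegative by eq. (8) and Lemma 5, and hence at least $R-2$. Since $Te_\omega(R)\ge T/\sqrt R\ge1$, the two bounds combine to give $\theta_r\Gamma_\omega(R)$. □

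## C DEFERRED PROOFS FOR THE CONCRETE CLASSES

We assign a modulus $\omega$ to each class and check two things:

1. Theorem 1 gives regret $\widetilde{\mathcal O}(\Gamma_\omega(R))$ on the class.
2. The markets used in Appendix B.3 belong to the class, so the lower bound of order $\Gamma_\omega(R)$ holds on it.

The market $D_0$ and the tilts belong to every class. For the second point it therefore suffices to consider bumps satisfying eq. (11), whose constant we may decrease.

**Total variation: $\omega(h)=\rho$.** Let $U=\mathbb E[b-z\mid b\ge z]$; if the conditioning event is null, the curve is trivial. The function $(b-z-U)\mathbb 1\{s\le p,\ b\ge z\}$ has mean zero under $D^\otimes$, and its range has length at most $1$. So $|B(p,z)-UP(p,z)|\le\rho$. Together with the mirror image, this gives $\omega_1^D\le\rho$.

A bump has total variation $\frac12\varepsilon\|\varphi_k'\|_1\|\chi'\|_1\le C\varepsilon\le\rho$.

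**Mutual information: $\omega(h)=\sqrt{\iota h}$.** Choose $p_0\le z$ with $P(p_0,z)=(1-h)V(z)$. For $p\in[p_0,z]$, let $E=\{p_0<s\le p,\ b\ge z\}$, so that $D(E)\le h$.

If $D(E)>0$, the chain rule gives
$$D(E)\,\mathrm{KL}\big(D(\cdot\mid E)\,\|\,D^\otimes(\cdot\mid E)\big)\le\iota.$$
Under $D^\otimes(\cdot\mid E)$, the mean of $b-z$ is the number $U$ defined above. Pinsker's inequality yields
$$|B(p,z)-B(p_0,z)-U\,D(E)|\le\sqrt{D(E)\iota/2}\le\sqrt{\iota h},$$
which also holds when $D(E)=0$. Since $D(E)=P(p,z)-P(p_0,z)$, this is an affine approximation of $\Psi_z$. With the mirror image, $\omega_1^D(h)\le\sqrt{\iota h}$.

The mutual information of a bump is at most its $\chi^2$-divergence from $D_0$, which is $\varepsilon^2\|\varphi_k'\|_2^2\|\chi'\|_2^2\le C\varepsilon^2K\le\iota$.

**Hölder: $\omega(h)=h^{1+\beta}$, of order $r=\lceil\beta\rceil$.** We may assume $r\le J$, since otherwise $T$ is bounded in terms of $\beta$. Fix $z$ with $v=G(z)>0$, and set
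$$X(u)=\frac{H(u,v)}v,\qquad Y(u)=\frac1v\int_z^1H(u,G(y))\,dy.$$
Then $\Psi_z(x)=v\,(Y\circ X^{-1})(x/v)$.

The derivative $X'$ is an average of the functions $\xi(\cdot,t)$. Since $G(y)\le v$ for $y\ge z$, the derivative $Y'$ is a nonnegative combination of these functions with total weight at most $1$. So both have $C^\beta$ norm at most $\Lambda$, and $X'\ge1/\Lambda$. Hence
$$(Y\circ X^{-1})'=(Y'/X')\circ X^{-1}$$
has $C^\beta$ norm at most $C_{\beta,\Lambda}$.

Because $V(z)\le v$, the argument $x/v$ ranges over an interval of length at most $h$ in the definition of the modulus. Taylor's theorem and the mirror image give $\omega_r^D(h)\le C_{\beta,\Lambda}h^{1+\beta}$.

The copula density of a bump is $1+\varepsilon\varphi_k'(u)\chi'(v)$. Its perturbation has $C^\beta$ norm at most $C_\beta\varepsilon K^{1+\beta}\le1/2$, so the bump is in the class.

**Analytic or independent: $\omega=0$.** In the notation above, the $j$-th derivatives of $X'$ and $Y'$ are bounded by $\Lambda^{j+1}j!$. So $X$ and $Y$ extend holomorphically, with uniform bounds, to discs of radius $1/(2\Lambda)$ around the points of $[0,1]$.

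Since $X'\ge1/\Lambda$ on $[0,1]$, the inverse function theorem extends $Y\circ X^{-1}$ holomorphically to discs of some radius $2h_0\le1$ around those points. The radius and the bound on the extension depend only on $\Lambda$. Cauchy's estimates for the Taylor coefficients give
$$\omega_J^D(h_0)\le C_\Lambda2^{-J}\le C_\Lambda/T.$$
Theorem 1 with $h=h_0$ then gives regret $\widetilde{\mathcal O}(R+T/\sqrt R)$. The lower bound uses only the tilts.

**Mixture or arbitrary: $\omega(h)=h$.** The upper bound holds for every market. For a bump, put $\zeta=1/(2\|\varphi_k'\|_\infty)$ and write
$$1+\varepsilon\varphi_k'(u)\chi'(v)=\frac12\sum_{\sigma=\pm1}\big(1+\sigma\zeta\varphi_k'(u)\big)\Big(1+\sigma\frac\varepsilon\zeta\chi'(v)\Big).$$
Each factor integrates to one, and it lies in $[1/2,3/2]$ when $\varepsilon K$ is small. So a bump is the average of two product laws with bounded densities.

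**Computing the rates.** Optimizing over $h$ gives the following values, up to constants.

| $\omega(h)$ | $e_\omega(R)$ |
|---|---|
| $0$ | $R^{-1/2}$ |
| $h^{1+\beta}$ | $R^{-(1+\beta)/(3+2\beta)}$ |
| $\sqrt{\iota h}$ | $\min\{R^{-1/2}+(\iota/R)^{1/4},\ R^{-1/3}\}$ |
| $\rho$ | $\min\{R^{-1/2}+\rho,\ R^{-1/3}\}$ |
| $h$ | $R^{-1/3}$ |

By the two points checked above, the minimax regret is $\widetilde\Theta(\min_R\Gamma_\omega(R))$. Balancing $R$ against $Te_\omega(R)$ gives the middle column of Table 1.

Now suppose an algorithm has regret $\widetilde{\mathcal O}(T^\alpha)$ on independent markets, where $\alpha\in[2/3,3/4]$. Its value of $R$ in Theorem 2 is $\widetilde{\mathcal O}(T^\alpha)$. The function $e_\omega$ is nonincreasing, and $e_\omega(nR)\ge e_\omega(R)/\sqrt n$ for $n\ge1$. So the algorithm's worst-case regret on the class is $\widetilde\Omega(Te_\omega(T^\alpha))$.

Conversely, CURVE-SEARCH$(\lceil T^\alpha\rceil)$ has regret $\widetilde{\mathcal O}(T^\alpha)$ on independent markets and $\widetilde{\mathcal O}(T^\alpha+Te_\omega(T^\alpha))$ on the class. The second term dominates in two cases. When $\alpha=2/3$, this gives the last column of Table 1. When $\omega(h)=h$, it gives the rate $T^{1-\alpha/3}$. This proves Theorem 3. □

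## D CONCLUSION AND FUTURE WORK

For i.i.d. markets with bounded marginal densities, the worst-case regret against the best fixed price on each class $\mathcal D(r,\omega)$ is determined by the regularity of the surplus curves. Independence makes these curves linear, but strong analytic dependence allows the same rate, while one hidden coin restores the worst case. A learner who does not know the dependence has essentially one decision to make, namely how much regret to accept on independent markets. That decision fixes the best possible guarantee on all these classes.

Two questions remain open. The first is whether matching upper bounds hold against the best feasible distribution over price pairs, where profit must also be learned away from the diagonal. The second is the exact power of $\log(MT)$, which we have not tried to optimize.
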